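# HOW MUCH BALANCING CAN A FEDERATION AFFORD? THE EXACT COMPLEXITY OF MODULE-WISE AGGREGATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Federated mixtures of PEFT modules average each module with its own client weights, and these weights depend on routing. The aggregated update is then generally not the gradient of any objective. We determine what an arbitrary server optimizer can achieve from such updates when route losses are smooth and strongly convex with condition number $\kappa$. The answer is governed by one number, the $\chi^2$-radius of the weight table. If $\chi\ge 2\sqrt\kappa/(\kappa-1)$, no server can reduce the worst-case error at all. Below this threshold, we compute the minimax error exactly, for every table and horizon, when the route losses drift. When they are fixed, one momentum server retains the accelerated $\sqrt\kappa$ dependence up to the threshold, even under adaptively changing weights. On quadratics, the optimal rate over tables of imbalance $\chi$ is exactly
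$$\big(\chi+\sqrt{1+\chi^2}\big)\,\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$
For inverse-frequency aggregation, these results give a closed-form trade-off among routing sparsity, balancing, and personalization.

## 1 INTRODUCTION

Many federated methods weight clients differently in different parts of a model. Examples include submodel training (Diao et al., 2021), layer-wise aggregation (Ma et al., 2022), and federated mixtures of experts (Fang et al., 2026). In Hermes (Anonymous, 2027), each client activates $k$ modules from a shared PEFT pool, and the server discounts a client's update to a module according to how often that client used it. Its authors call the resulting dependence *selection–aggregation coupling*.

Their convergence theorem assumes uniform bounds on the routing and aggregation errors and carries both into an additive floor. It does not show when these errors are harmless, or whether a better server optimizer could overcome them. The authors leave open the optimal trade-off among sparsity, balancing, and personalization.

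We study this question as a problem of oracle complexity for strongly convex route losses. The server may apply any computation to the aggregated updates, including momentum, adaptive steps, and transformations that mix modules. Our contributions are as follows:

- We identify, for every weight table, the exact threshold beyond which no server can learn.
- We give the exact finite-horizon minimax error when the route losses drift.
- For fixed losses, we prove acceleration up to the threshold, with matching lower bounds for regular tables and the exact rate on quadratics. The classical Nemirovski–Yudin rate is the case $\chi=0$.
- We evaluate these results in closed form for Top-$k$ routing with inverse-frequency weights.

## 2 MOTIVATION

Consider a pool $\theta=(\theta_1,\dots,\theta_M)$ of modules. A *route* $i$ is a client together with a set $S_i$ of active modules. Its loss $f_i$ depends only on $\theta_{S_i}$.

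**What the server optimizer receives.** Let route $i$ have frequency $p_i$. Let its client have weight $\alpha_i$ and usage ratio $u_{mi}$ for module $m$. To first order in the local step size, Hermes moves module $m$ by a known multiple of
$$V_m(\theta)=\sum_{i:\,m\in S_i}\lambda_{mi}\nabla_m f_i(\theta_{S_i}),\qquad \sum_i\lambda_{mi}=1, \tag{1}$$
where $\lambda_{mi}\propto\alpha_ip_i(u_{mi}+\epsilon_c)^{-\beta}$. Here $\beta$ is the balancing exponent and $\epsilon_c$ is a stabilizer. The *table* $\lambda$ thus records both selection and aggregation. We allow arbitrary tables.

**Why reweighting the objective is insufficient.** If $\lambda_{mi}$ factors into a route weight and a module normalizer, then $V$ is a preconditioned gradient. This is always so under Top-1 routing. Once routes overlap in cycles, the factorization can fail. The update can then rotate, and it can vanish far from a point that minimizes every route loss.

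## 3 METHODOLOGY

### 3.1 CLIENT-SIDE MODEL

**Imbalance.** Assume that every module is used and that $\lambda_{mi}>0$ whenever $m\in S_i$. For positive route weights $q$ summing to one, put $Z_m=\sum_{i:m\in S_i}q_i$ and define
$$\chi(\lambda,q)^2=\max_m\sum_{i:\,m\in S_i}\frac{(\lambda_{mi}-q_i/Z_m)^2}{q_i/Z_m},\qquad \chi=\min_q\chi(\lambda,q),\qquad \gamma=\sqrt{1+\chi^2}. \tag{2}$$
Computing $\chi^2$ is a convex problem in $\log q$. We fix a minimizer $q$.

Each $\theta_m$ lies in a real Hilbert space with norm $|\cdot|$. On pools we use $\|\theta\|^2=\sum_mZ_m|\theta_m|^2$. The reference objective is $F=\sum_iq_if_i$.

**Assumption A1 (Curvature).** Each $f_i$ is $\mu$-strongly convex and $L$-smooth in $\theta_{S_i}$, with $\kappa=L/\mu>1$.

**Assumption A2 (Target).** The minimizer $\theta^\star$ of $F$ satisfies $\|\theta^\star\|\le R$ and $\sum_iq_i|\nabla f_i(\theta^\star)|^2\le\zeta^2$.

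When $\zeta=0$, the target minimizes every route loss, so it does not depend on $q$. We write
$$c=\frac{L+\mu}2,\qquad r=\frac{L-\mu}2,\qquad \chi_c=\frac{2\sqrt\kappa}{\kappa-1},\qquad \Delta=\frac{c-\gamma r}{\mu}.$$
The *margin* $\Delta\le1$ is positive exactly when $\chi<\chi_c$, or equivalently when $\kappa<(\gamma+1)/(\gamma-1)$.

**Three loss classes.** The class $\mathcal Q$ consists of fixed quadratic losses satisfying A1–A2, and $\mathcal F$ of all fixed losses satisfying A1–A2. In $\mathcal D$, the losses may change in every round, subject to A1–A2 with the same $\theta^\star$. This models a router that keeps changing its gates and the data it sends along each route.

### 3.2 SERVER-SIDE MODEL

In each round, the server broadcasts any pool $\theta$ and receives $V(\theta)$. After $T$ rounds it outputs $\hat\theta$. It knows $\lambda,\mu,L,R,\zeta$ and has unlimited memory and computation. It does not use individual uploads, as in server-side optimization (Reddi et al., 2021) and secure aggregation (Bonawitz et al., 2017).

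For a loss class $\mathcal C$, define
$$\mathcal E_T(\mathcal C)=\inf_{\text{deterministic servers}}\ \sup_{\text{instances in }\mathcal C}\|\hat\theta-\theta^\star\|.$$
As usual for dimension-free complexity, modules range over $\ell^2$ in this definition. The upper bounds hold in every dimension.

### 3.3 CONVERGENCE GUARANTEES

The proofs are in Appendix B.

**Theorem 3.1 (Limit of learnability).** *For every table and every $T$,*
$$\mathcal E_T(\mathcal Q)=R\quad\text{if }\chi\ge\chi_c,\qquad\qquad \mathcal E_T(\mathcal Q)\ge\min\Big\{R,\frac{\chi\zeta}{\mu\Delta}\Big\}\quad\text{if }\chi<\chi_c.$$
*The first statement holds even when $\zeta=0$. Both also hold for the expected error of randomized servers.*

**Theorem 3.2 (Exact error under drifting losses).** *Let $\chi<\chi_c$ and $\rho=\gamma(\kappa-1)/(\kappa+1)$. For every table and every $T$,*
$$\mathcal E_T(\mathcal D)=\min\Big\{R,\ \rho^TR+(1-\rho^T)\frac{\chi\zeta}{\mu\Delta}\Big\}.$$

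The next result is exact for *regular* tables, defined in Appendix B.2. These include every table whose symmetries act transitively on its routes, and they exist for every value of $\chi$.

**Theorem 3.3 (Exact rate on quadratics).** *Let $\chi<\chi_c$, $\zeta=0$, and*
$$\rho_\star=\big(\chi+\sqrt{1+\chi^2}\big)\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$
*Every table satisfies*
$$R\,e^{-2T\sqrt{\Delta/(\kappa-1)}}\le\mathcal E_T(\mathcal Q)\le5R\rho_\star^T.$$
*Every regular table satisfies*
$$R\rho_\star^T\le\mathcal E_T(\mathcal Q)\le5R\rho_\star^T.$$
*Moreover, $\Delta/\sqrt\kappa\le\log(1/\rho_\star)\le2\Delta/\sqrt{\kappa-1}$.*

The rate $\rho_\star$ is also asymptotically exact for large random tables (Proposition B.5).

For general losses we use Nesterov's method. Set $\eta=1/(150L)$, $\tau=2/(5\sqrt\kappa)$, $w_0=z_0=0$, and
$$\theta_t=\frac{w_t+\tau z_t}{1+\tau},\qquad w_{t+1}=\theta_t-\eta V(\theta_t),\qquad z_{t+1}=z_t-\tau(z_t-\theta_t)-\frac\eta\tau V(\theta_t). \tag{3}$$

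**Theorem 3.4 (Acceleration up to the threshold).** *Let $\kappa\ge3$ and $\chi<\chi_c$. On every instance in $\mathcal F$,*
$$\|z_T-\theta^\star\|\le\underbrace{\sqrt\kappa\,R\exp\Big(-\frac{\Delta T}{1920\sqrt\kappa}\Big)}_{\text{optimization}}+\underbrace{\frac{46\,\chi\zeta}{\mu\Delta}}_{\text{selection and aggregation}}.$$
*The bound remains valid for any reference weights $q$ and any adaptively chosen nonnegative tables $\lambda^t$ with $\chi(\lambda^t,q)\le\chi$.*

**Interpretation.** For $\zeta=0$, $\kappa\ge3$, and $\varepsilon\le1/\kappa$, the optimal number of rounds needed to reach error $\varepsilon R$ is as follows.

| Losses | Tables | $\chi<\chi_c$ | $\chi\ge\chi_c$ |
|---|---|---|---|
| Drifting | all | $\Theta\big(\frac{\kappa}{\Delta}\log\frac1\varepsilon\big)$ | impossible |
| Fixed, strongly convex | regular | $\Theta\big(\frac{\sqrt\kappa}{\Delta}\log\frac1\varepsilon\big)$ | impossible |
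| Fixed, quadratic | regular | $\frac{\log(1/\varepsilon)+O(1)}{\log(1/\rho_\star)}$ | impossible |

For every table with $\Delta$ bounded away from zero, fixed losses require $\Theta(\sqrt\kappa\log(1/\varepsilon))$ rounds. By Theorem 3.1, the floor in Theorem 3.4 is optimal up to a constant whenever $R\ge\chi\zeta/(\mu\Delta)$. The server in Eq. (3) achieves these guarantees without knowing $\chi$ or $q$.

## 4 CASE STUDY: INVERSE-FREQUENCY AGGREGATION

**Setup.** Fix $0\le j<k\le M$. Take one equally weighted client for each set of $j$ modules. The client always activates those $j$ modules and fills its other $k-j$ slots uniformly from the rest of the pool. Thus $k$ measures sparsity, $j$ personalization, and $\beta$ balancing.

**Corollary 4.1 (The trade-off).** *With $\epsilon_c=0$, the resulting table is regular and*
$$\chi=\frac{\sqrt{j(k-j)}\,(W-1)}{j+(k-j)W},\qquad W=\Big(\frac{M-j}{k-j}\Big)^{\beta}. \tag{4}$$

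*Proof.* Permutations of the pool act transitively on routes. By Lemma B.2, the table is regular and uniform $q$ is optimal. Among the routes containing a given module, a fraction $j/k$ belong to clients that always use it. These have relative weight $1$, and the others have relative weight $W$. By Eq. (2), $\chi$ is the coefficient of variation of these weights. □

**Pool size and sparsity.** Take the Hermes values $M=3$, $k=2$, $\beta=1/2$, and let $j=1$. The critical condition number is about $138$. With the stabilizer $\epsilon_c=1$ used in its experiments, $W$ becomes $\sqrt{6/5}$ and the critical value is about $1930$.

Without a stabilizer, the critical value tends to $3+2\sqrt2\approx5.83$ as $M\to\infty$, for every fixed $\beta>0$. If usage is uniform ($j=0$), the rule reduces to plain averaging and $\chi=0$.

**Local steps.** Suppose each route takes $K$ gradient steps of size $\eta_0\le1/L$ on a quadratic loss, with $\zeta=0$. Its displacement is the negative gradient of another quadratic with the same minimizer. The resulting class is exactly $\mathcal Q$ with condition number
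$$\kappa_K=\frac{1-(1-\eta_0L)^K}{1-(1-\eta_0\mu)^K}.$$
For $\eta_0=1/L$, learning is therefore possible if and only if $(1-1/\kappa)^K<2/(\gamma+1)$. In the small-step regime $L\eta_0K\le c_0$ analyzed for Hermes, $\kappa_K\ge(1-c_0/2)\kappa$, so local steps barely move the threshold.

## 5 CONCLUSION

For strongly convex route losses, selection–aggregation coupling has an exact tolerance. Imbalance below $2\sqrt\kappa/(\kappa-1)$ is compatible with accelerated training. At or above this level, the aggregate can lose the information needed to locate the target. The remedy must then come from the routing, the weights, or the local computation.

## A RELATED WORK

**Inconsistent federated updates.** Wang et al. (2020) bound the bias caused by mismatched client weights using a $\chi^2$ divergence. Their weights are common to all coordinates, so a surrogate objective exists. Charles and Rush (2022) show that local steps can produce non-conservative updates. Shulgin and Richtárik (2024) study the bias of subnetwork training, and Wang (2026) relates the conditioning gained by local updates to fixed-point error. We instead fix the aggregation table and optimize over all servers.

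**Oracle complexity.** Resisting oracles and tridiagonal hard instances are due to Nemirovski and Yudin (1983) and Nesterov (2004). Drori and Taylor (2022) give exact bounds beyond quadratics. The case $\chi=0$ of Theorem 3.2 parallels Guille-Escuret et al. (2022).

Chebyshev iteration on ellipses goes back to Manteuffel (1977), and Azizian et al. (2020) derive optimal rates for games from an assumed spectral shape. Here the ellipse is derived from the table and realized by symmetric client Hessians. The lower bound also covers servers that treat modules differently.

**Inexact gradients.** When $\zeta=0$, Lemma B.1 implies that $V$ approximates $\nabla F$ with relative error at most $\chi/\chi_c$. For general relative errors, Vasin and Gasnikov (2026) show that the accelerated convergence factor already deteriorates at error levels of order $1/\log\kappa$. Theorem 3.4 uses the finer structure of aggregation error to retain the $\sqrt\kappa$ dependence at every fixed level below one.

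**Optimal scalings.** Minimizing over $q$ is analogous to diagonal scaling in robust control (Packard and Doyle, 1993). For full-support tables, $\log(1+\chi^2)$ is the order-two information radius of Sibson (1969).

## B THEORETICAL ANALYSIS

Inner products of pools, and the gradient of $F$, refer to the norm $\|\cdot\|$. Since
$$\sum_iq_i|x_{S_i}|^2=\|x\|^2,$$
the function $F$ is $\mu$-strongly convex and $L$-smooth in this norm. Vectors and matrices indexed by $S_i$ are extended by zero. We write $\Lambda_i=\operatorname{diag}(\lambda_{mi})_m$, so that $\sum_i\Lambda_i=I$.

### B.1 Geometry of the Aggregate

**Lemma B.1 (Aggregation error).** *Suppose $\chi(\lambda,q)\le\chi$. Put $x=\theta-\theta^\star$ and $y=V(\theta)-V(\theta^\star)$. Then $\|V(\theta^\star)\|\le\chi\zeta$, and there are $g,h$ with*
$$\nabla F(\theta)=cx+rg,\quad y=cx+r(g+h),\quad \|g\|\le\|x\|,\quad \|h\|^2\le\chi^2(\|x\|^2-\|g\|^2). \tag{5}$$
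*In particular, $\|y-cx\|\le\gamma r\|x\|$. If $\Delta>0$, then $D=\langle y,x\rangle$ and $\varrho=y-\gamma^2\nabla F(\theta)+\chi^2cx$ satisfy*
$$\mu\Delta\|x\|^2\le D,\qquad \|y\|^2\le2cD,\qquad \|\varrho\|^2\le2c\chi^2D. \tag{6}$$

*Proof.* **Step 1: Separate mean and variance.** Let
$$g_i=\big(\nabla f_i(\theta)-\nabla f_i(\theta^\star)-cx_{S_i}\big)/r.$$
By A1, $|g_i|\le|x_{S_i}|$. Define the pools $g$ and $h$ by
$$g_m=\sum_{i:m\in S_i}\frac{q_i}{Z_m}g_{i,m},\qquad h_m=\sum_{i:m\in S_i}\Big(\lambda_{mi}-\frac{q_i}{Z_m}\Big)(g_{i,m}-g_m).$$
The two identities in Eq. (5) follow. By Cauchy–Schwarz,
$$|h_m|^2\le\chi^2\Big(\sum_i\frac{q_i}{Z_m}|g_{i,m}|^2-|g_m|^2\Big),$$
and the bracket is a variance, hence nonnegative. Multiplying by $Z_m$ and summing proves both inequalities in Eq. (5).

The same calculation applies to the vectors $\nabla f_i(\theta^\star)$, whose $q$-weighted mean is zero. It gives $\|V(\theta^\star)\|\le\chi\zeta$.

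**Step 2: Complete the square.** We have
$$\chi^2\|g+h\|^2+\|h-\chi^2g\|^2=\gamma^2\big(\chi^2\|g\|^2+\|h\|^2\big)\le\gamma^2\chi^2\|x\|^2.$$
Hence $\|y-cx\|\le\gamma r\|x\|$; for $\chi=0$ this follows directly from $h=0$. This bound gives $D\ge(c-\gamma r)\|x\|^2$. Squaring it and using $\gamma r\le c$ gives $\|y\|^2\le2cD$. Finally, $\varrho=r(h-\chi^2g)$, so
$$\|\varrho\|^2\le\chi^2\big(\gamma^2r^2\|x\|^2-\|y-cx\|^2\big)\le2c\chi^2D.\qquad\square$$

**Bridge.** The last bound in Eq. (6) contains no factor $1/\Delta$, which is what permits acceleration near the threshold. We next show that the contraction bound is attained for every table.

### B.2 Extremal Directions

**Lemma B.2 (Dual certificate).** *The minimum in Eq. (2) is attained. At a minimizer $q$, there exist $a\in\mathbb R^M$ with $\sum_mZ_ma_m^2=1$, symmetric contractions $P_i$ on $\mathbb R^{S_i}$, and vectors $b_i\in\mathbb R^{S_i}$ such that*
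$$\sum_i\Lambda_iP_ia=\gamma a,\qquad \sum_i\Lambda_ib_i=\chi a,\qquad \sum_iq_ib_i=0,\qquad \sum_iq_i|b_i|^2\le1. \tag{7}$$
*Call the table* regular *if the construction below can be made with $b_i\perp a_{S_i}$ for all $i$. If the symmetries of the table act transitively on routes, then uniform $q$ is optimal and the table is regular.*

Here a symmetry is a pair of permutations of modules and routes preserving $\lambda$. For a regular table, we always use a minimizer $q$ that witnesses regularity.

*Proof.* **Step 1: Existence.** We minimize $\max_m\gamma_m^2$, where $\gamma_m^2=Z_m\sum_i\lambda_{mi}^2/q_i$. If routes $i$ and $i'$ share module $m$, then $\gamma_m^2\ge\lambda_{mi}^2q_{i'}/q_i$. Sublevel sets are therefore compact after normalizing $q$ on each connected component of the route–module graph. This normalization does not change any $\gamma_m$.

**Step 2: Optimality.** At a minimizer, some convex combination of the gradients of the maximal $\gamma_m^2$ vanishes. Thus there is a probability vector $\pi$, supported where $\gamma_m=\gamma$, with
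$$\sum_{m\in S_i}\pi_m\Big(\frac{\gamma^2}{Z_m}-\frac{Z_m\lambda_{mi}^2}{q_i^2}\Big)=0\qquad\text{for every }i.$$
Set $a_m=\sqrt{\pi_m/Z_m}$ and $v_{i,m}=a_m\lambda_{mi}Z_m/q_i$. The last display says that $|v_i|=\gamma|a_{S_i}|$. Let $P_i$ be a symmetric orthogonal matrix taking $a_{S_i}$ to $v_i/\gamma$. Put $b_i=(v_i-a_{S_i})/\chi$, or $b_i=0$ if $\chi=0$. Then Eq. (7) follows from
$$\sum_i\lambda_{mi}v_{i,m}=\gamma^2a_m,\qquad \sum_iq_iv_{i,m}=Z_ma_m,\qquad \sum_iq_iv_{i,m}^2=\gamma^2Z_ma_m^2.$$

**Step 3: Symmetry.** Each $\gamma_m^2$ is convex in $\log q$. Averaging $\log q$ over a transitive symmetry group shows that uniform $q$ is optimal. We may then average $\pi$ over the group. Now $\langle b_i,a_{S_i}\rangle$ is independent of $i$. Its $q$-weighted sum is zero by Eq. (7), so it vanishes. □

Full-support circulant $n\times n$ tables are transitive and realize every $\chi^2\in[0,n-1)$. Regular tables therefore exist for every $\chi$.

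**Proof of Theorem 3.1.** Put $R'=R$ if $\Delta\le0$, and $R'=\min\{R,\chi\zeta/(\mu\Delta)\}$ otherwise. In both cases there is $s\in[0,1]$ with $cR'=s(\gamma rR'+\chi\zeta)$. Fix a unit vector $e$, and define two quadratic instances by
$$\theta^\star_\pm=\pm R'a\otimes e,\qquad \nabla f_i^\pm(\theta)=(c-srP_i\otimes I)(\theta-\theta_\pm^\star)_{S_i}\pm s\zeta\,b_i\otimes e.$$
By Eq. (7), both satisfy A1–A2, and
$$V^\pm(0)=\mp\big(cR'-s\gamma rR'-s\chi\zeta\big)a\otimes e=0.$$
Their linear parts also agree, so $V^+=V^-$ everywhere. Their targets are $2R'$ apart. Every server therefore has expected error at least $R'$ on one of them. Outputting zero always has error at most $R$. □

### B.3 Drifting Losses

**Lemma B.3 (Resisting oracle).** *Consider instances indexed by orthonormal sequences $(e_n)_{n\ge1}$, with target $a\otimes\sum_n\xi_ne_n$ and $\sum_mZ_ma_m^2=1$. Suppose that whenever all blocks of the round-$t$ query are orthogonal to $e_t,e_{t+1},\dots$, the answer depends only on that query and $e_1,\dots,e_t$. Then every deterministic $T$-round server has error at least $(\sum_{n>T}\xi_n^2)^{1/2}$ on some instance.*

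*Proof.* After seeing query $t$, choose $e_t$ orthogonal to the earlier $e_n$ and to all blocks queried so far. After seeing the output, choose the remaining vectors orthogonal to all of these and to the output blocks. The transcript is consistent with the resulting instance. Projecting every block of the error onto the span of $\{e_n:n>T\}$ gives the bound. □

**Proof of Theorem 3.2.**

**Step 1: Upper bound.** By Lemma B.1, the update $\theta^+=\theta-V(\theta)/c$ satisfies
$$\|\theta^+-\theta^\star\|\le\rho\|\theta-\theta^\star\|+\chi\zeta/c.$$
Iterate from zero and use $c(1-\rho)=\mu\Delta$. If the resulting bound exceeds $R$, output zero instead.

**Step 2: Choose the target.** By Theorem 3.1, we may assume $R>\chi\zeta/(\mu\Delta)$. The sequence
$$R_0=R,\qquad R_t=(\gamma rR_{t-1}+\chi\zeta)/c$$
is then positive and decreasing, and $R_T$ is the claimed value. Set $\xi_t=(R_{t-1}^2-R_t^2)^{1/2}$ for $t\le T$, set $\xi_{T+1}=R_T$, and let all later coefficients vanish. Write
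$$\xi=\sum_n\xi_ne_n,\qquad \theta^\star=a\otimes\xi,\qquad o_t=R_t^{-1}\sum_{n>t}\xi_ne_n.$$
Each $o_t$ is a unit vector.

**Step 3: Choose the losses.** Let $O_t$ act as a reflection taking $o_{t-1}$ to $o_t$ on the closed span of $\{e_n:n\ge t\}$, and as zero on its complement. In round $t$, use
$$\nabla f_i^t(\theta)=(c-rP_i\otimes O_t)(\theta-\theta^\star)_{S_i}+\zeta\,b_i\otimes o_t.$$
These losses satisfy A1–A2. For a query orthogonal to $e_t,e_{t+1},\dots$, Eq. (7) gives
$$V(\theta)=c\theta-c\,a\otimes\xi+(\gamma rR_{t-1}+\chi\zeta)\,a\otimes o_t=c\theta-c\,a\otimes\sum_{n\le t}\xi_ne_n.$$
Lemma B.3 now gives error at least $R_T$. □

### B.4 Fixed Quadratic Losses

A client Hessian must be symmetric, but the tensor product of two skew-symmetric operators is symmetric. Module-wise weights can turn such a product into a rotation of the aggregate. The next lemma uses this to build a hard instance.

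**Lemma B.4 (Rotating chain).** *Let $P_i$ be symmetric and $N_i$ skew-symmetric on $\mathbb R^{S_i}$. Suppose $P_i\cos\omega+\mathrm iN_i\sin\omega$ is a contraction for every real $\omega$. If $\sigma>0$ and $a\ne0$ satisfy*
$$\sum_i\Lambda_i(P_i\cosh\sigma+N_i\sinh\sigma)\,a=\frac cr\,a, \tag{8}$$
*then $\mathcal E_T(\mathcal Q)\ge Re^{-\sigma T}$, even when $\zeta=0$.*

*Proof.* Normalize $a$ so that $\sum_mZ_ma_m^2=1$. Let $Ue_n=e_{n+1}$, with $U=0$ on the orthogonal complement of the sequence. Define
$$A_i=P_i\otimes\frac{U+U^\top}2+N_i\otimes\frac{U-U^\top}2.$$
This operator is symmetric. On the span of the sequence, it is a compression of the corresponding operator for the two-sided shift. The Fourier symbol of that operator is $P_i\cos\omega+\mathrm iN_i\sin\omega$, so $A_i$ is a contraction.

Let $\xi_n$ be proportional to $e^{-\sigma n}$, with $|\xi|=R$. Take
$$\theta^\star=a\otimes\xi,\qquad \nabla f_i(\theta)=(c-rA_i)(\theta-\theta^\star)_{S_i}.$$
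Then A1–A2 hold with $\zeta=0$, and $V(\theta)=J(\theta-\theta^\star)$ for $J=c-r\sum_i\Lambda_iA_i$. For $n\ge2$,
$$\frac{\xi_{n-1}+\xi_{n+1}}2=\xi_n\cosh\sigma,\qquad \frac{\xi_{n-1}-\xi_{n+1}}2=\xi_n\sinh\sigma.$$
By Eq. (8), every block of $J\theta^\star$ is therefore a multiple of $e_1$. Since $J$ is tridiagonal in $(e_n)$ and equals $c$ on the complement, Lemma B.3 applies. The tail of $\xi$ has norm $Re^{-\sigma T}$. □

**Proof of Theorem 3.3.** Write $\chi=\sinh\phi$ and $\chi_c=\sinh\phi_c$. Then $\gamma=\cosh\phi$, $c/r=\cosh\phi_c$, and $\rho_\star=e^{\phi-\phi_c}$. Also,
$$\cosh\phi_c-\cosh\phi=\frac{2\Delta}{\kappa-1}. \tag{9}$$

**Step 1: Lower bound for every table.** Use $a$ and $P_i$ from Lemma B.2, with $N_i=0$. Eq. (8) holds when $\gamma\cosh\sigma=c/r$. By Eq. (9),
$$\sigma^2/2\le\cosh\sigma-1\le2\Delta/(\kappa-1).$$
If $\chi=0$, then $\sigma=\phi_c$, which also proves the lower bound $R\rho_\star^T$ in that case.

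**Step 2: Lower bound for regular tables.** Let $\chi>0$. Regularity and the identity $|a_{S_i}+\chi b_i|=\gamma|a_{S_i}|$ imply $|b_i|=|a_{S_i}|$. In the orthonormal basis obtained by normalizing $(a_{S_i},b_i)$, set
$$P_i=\frac1\gamma\begin{pmatrix}1&\chi\\ \chi&-1\end{pmatrix},\qquad N_i=\begin{pmatrix}0&-1\\1&0\end{pmatrix}. \tag{10}$$
Both matrices are zero off this plane, and both are zero if $a_{S_i}=0$.

On the plane, $P_i^2=I$, $N_i^2=-I$, and $P_iN_i=-N_iP_i$. Hence the Hermitian matrix $P_i\cos\omega+\mathrm iN_i\sin\omega$ squares to the identity there. Moreover, $P_ia=(a_{S_i}+\chi b_i)/\gamma$ and $N_ia=b_i$. By Eq. (7), the left side of Eq. (8) equals
$$(\gamma\cosh\sigma+\chi\sinh\sigma)\,a=\cosh(\phi+\sigma)\,a.$$
Apply Lemma B.4 with $\sigma=\phi_c-\phi$.

**Step 3: Locate the numerical range.** For any table and any quadratic instance, $V(\theta)=(c+rG)x$, where $Gx=g+h$ as in Eq. (5). The map $x\mapsto g$ is self-adjoint. Eq. (5) extends to complex $x$ by adding its real and imaginary parts.

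For a complex unit vector $x$, let $s=\langle g,x\rangle\in[-1,1]$. Then $|\langle h,x\rangle|\le\chi\sqrt{1-s^2}$. For every $\omega$,
$$\operatorname{Re}\big(e^{-\mathrm i\omega}\langle Gx,x\rangle\big)\le s\cos\omega+\chi\sqrt{1-s^2}\le\sqrt{\gamma^2\cos^2\omega+\chi^2\sin^2\omega}.$$
The right side is the support function of the filled ellipse with semiaxes $\gamma$ and $\chi$. This ellipse therefore contains the numerical range of $G$. Its boundary is $\{\cosh(\phi+\mathrm i\omega)\}$, so the Chebyshev polynomial $\mathsf T_T$ has modulus at most $\cosh(T\phi)$ on it.

**Step 4: Apply Chebyshev iteration.** With $T$ queries, a server can produce the error $-p(c+rG)\theta^\star$ for any real polynomial $p$ of degree $T$ with $p(0)=1$. Choose
$$p(z)=\mathsf T_T\big((c-z)/r\big)\big/\mathsf T_T(c/r).$$
Crouzeix and Palencia (2017) prove that, for every bounded Hilbert-space operator $G$ and polynomial $f$, the norm $\|f(G)\|$ is at most $1+\sqrt2$ times the supremum of $|f|$ on the numerical range of $G$. The error is thus at most
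$$(1+\sqrt2)\frac{\cosh(T\phi)}{\cosh(T\phi_c)}R\le5R\rho_\star^T.$$

**Step 5: Compare with the margin.** We have
$$(\phi_c-\phi)\sinh(\phi_c/2)\le\cosh\phi_c-\cosh\phi\le(\phi_c-\phi)\sinh\phi_c.$$
Substituting Eq. (9) and $\sinh(\phi_c/2)=(\kappa-1)^{-1/2}$ proves the final claim. □

**Proposition B.5 (Random tables).** *Normalize the rows of an $n\times n$ array of i.i.d. bounded positive weights with mean $1$ and variance $\chi_0^2\in(0,\chi_c^2)$. Let $\zeta=0$ and $\sigma_0=\operatorname{arcsinh}\chi_c-\operatorname{arcsinh}\chi_0$. For each $\epsilon>0$, with probability tending to one as $n\to\infty$,*
$$Re^{-(\sigma_0+\epsilon)T}\le\mathcal E_T(\mathcal Q)\le5Re^{-(\sigma_0-\epsilon)T}\qquad\text{for all }T.$$

*Proof.* By Hoeffding's inequality and a union bound, all row and column means of $(n\lambda_{mi})$ are $1+o(1)$, and all their variances are $\chi_0^2+o(1)$. Uniform $q$ gives $\chi\le\chi_0+o(1)$, which proves the upper bound.

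For the lower bound, take $a=\mathbf 1$. Let $b_i$ be the $i$th column, centered and scaled to length $\sqrt n$. Uniformly in $m$ and $i$,
$$b_{i,m}=(n\lambda_{mi}-1)/\chi_0+o(1),\qquad \sum_i\lambda_{mi}b_{i,m}=\chi_0+o(1).$$
Define $P_i,N_i$ by Eq. (10), using $\chi_0$ and $\sqrt{1+\chi_0^2}$. For $\sigma=\sigma_0+\epsilon$, the $m$th entry on the left of Eq. (8) is
$$C_m=\cosh(\phi_c+\epsilon)+o(1)\ge c/r.$$
Let $\Gamma=\operatorname{diag}\big(\sqrt{c/(rC_m)}\big)$, which is a contraction. Then $\Gamma P_i\Gamma$, $\Gamma N_i\Gamma$, and $\Gamma^{-1}a$ satisfy all hypotheses of Lemma B.4. □

### B.5 Acceleration for General Losses

**Proof of Theorem 3.4.** Translate coordinates so that $\theta^\star=0$, and put $\nu=24\mu$. Then $\tau^2=\eta\nu$ and $\tau\le1/4$. Since $\kappa\ge3$ and $\chi<\chi_c$, we have $c\chi^2\le6\mu$ and $r\chi^2\le3\mu$.

**Step 1: Define the potential.** Let
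$$\Psi(x)=\gamma^2\big(F(x)-F(0)\big)+\frac{\nu-c\chi^2}{2}\|x\|^2,\qquad E(w,z)=\Psi(w)+\frac\nu2\|z\|^2.$$
The function $\Psi$ is convex and nonnegative, with $\Psi(0)=0$. Its smoothness constant is at most $L+r\chi^2+\nu\le10L$. It does not depend on the current table.

Fix a round with state $(w,z)$ and query $x$. Put $d=z-x$, so that $x-w=\tau d$. Apply Lemma B.1 to that round's table. It gives
$$\nabla\Psi(x)=y+\nu x-\varrho,\qquad \|\varrho\|^2\le\frac{\nu D}2,\qquad \eta\|y\|^2\le\frac D{75}. \tag{11}$$
We first analyze the update with $y$ in place of $V(x)$:
$$w^+=x-\eta y,\qquad z^+=z-\tau d-\frac\tau\nu y.$$

**Step 2: Bound the gradient step.** Smoothness and Eq. (11) give
$$\Psi(w^+)\le\Psi(x)-\eta\|y\|^2-\eta\nu D+\eta\langle\varrho,y\rangle+\frac\eta{30}\|y\|^2.$$
Since $\langle\varrho,y\rangle\le\|y\|^2/8+2\|\varrho\|^2\le\|y\|^2/8+\nu D$,
$$\Psi(w^+)\le\Psi(x)-\tfrac34\eta\|y\|^2. \tag{12}$$

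**Step 3: Show that the potential decreases.** By convexity,
$$\Psi(x)\le\Psi(w)+\tau\langle y+\nu x-\varrho,d\rangle.$$
Expanding the square gives
$$\frac\nu2\big(\|z^+\|^2-\|z\|^2\big)=-\tau\langle\nu d+y,x+d\rangle+\frac\eta2\|\nu d+y\|^2.$$
The last term is at most $\frac32\tau^2\nu\|d\|^2+\frac34\eta\|y\|^2$. Write $E=E(w,z)$ and $E^+=E(w^+,z^+)$. Adding these estimates to Eq. (12) yields
$$E^+-E\le-\tau D-\tau\nu\|d\|^2-\tau\langle\varrho,d\rangle+\tfrac32\tau^2\nu\|d\|^2.$$
Now $-\langle\varrho,d\rangle\le\nu\|d\|^2/4+D/2$ and $\tau\le1/4$. Therefore,
$$E^+-E\le-\tfrac12\tau D-\tfrac38\tau\nu\|d\|^2. \tag{13}$$

**Step 4: Convert the decrease into a contraction.** By Eq. (12), convexity, and Eq. (11),
$$\Psi(w^+)\le\Psi(x)\le\langle\nabla\Psi(x),x\rangle\le\tfrac54D+\tfrac32\nu\|x\|^2.$$
Since $z^+=x+(1-\tau)d-(\tau/\nu)y$,
$$\frac\nu2\|z^+\|^2\le\tfrac32\big(\nu\|x\|^2+\nu\|d\|^2+\eta\|y\|^2\big).$$
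Eq. (6) gives $\nu\|x\|^2\le24D/\Delta$. As $\Delta\le1$, we obtain
$$E^+\le\frac{96D}\Delta+\tfrac32\nu\|d\|^2.$$
Set $\vartheta=\tau\Delta/192$. Comparison with Eq. (13) gives $(1+\vartheta)E^+\le E$, and hence $\sqrt{E^+}\le(1-\vartheta/4)\sqrt E$.

**Step 5: Restore heterogeneity.** The actual next state differs from $(w^+,z^+)$ by $-(\eta V(0),(\tau/\nu)V(0))$, and $\|V(0)\|\le\chi\zeta$. Since $\|\nabla\Psi\|^2\le20L\Psi$, the function $\sqrt\Psi$ is $\sqrt{5L}$-Lipschitz. This change of state therefore increases $\sqrt E$ by at most
$$\big(5L\eta^2+\eta/2\big)^{1/2}\chi\zeta\le\sqrt\eta\,\chi\zeta.$$
Iterating,
$$\sqrt{E_T}\le e^{-\vartheta T/4}\sqrt{E_0}+\frac{4\sqrt\eta\,\chi\zeta}{\vartheta}.$$
Finally, $\|z_T\|\le\sqrt{2E_T/\nu}$ and $2E_0/\nu\le(10\kappa/24+1)R^2\le\kappa R^2$. The theorem follows from
$$\frac\vartheta4=\frac{\Delta}{1920\sqrt\kappa},\qquad \frac4\vartheta\sqrt{\frac{2\eta}\nu}=\frac{32\sqrt2}{\mu\Delta}\le\frac{46}{\mu\Delta}.\qquad\square$$

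## C LIMITATIONS

The results assume strongly convex route losses and exact gradients, so they do not cover nonconvex Transformer training. Routing frequencies are treated as given or adversarial, and we do not analyze how a router learns them. The lower bounds apply to servers that use only the aggregate, and the rate lower bounds assume deterministic servers.

Two quantitative gaps remain. For an individual irregular table near the threshold, the fixed-loss complexity is located only between $\sqrt{\kappa/\Delta}$ and $\sqrt\kappa/\Delta$, times $\log(1/\varepsilon)$. For fixed nonquadratic losses on regular tables, the rate exponent is determined up to a universal constant rather than exactly.
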